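# Online Budgeted Truthful Bipartite Matching with Few Bids per Right Vertex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Budgeted bipartite matching is studied in a large market whose left vertices arrive in uniformly random order, with edge utilities in a known range $[1,\beta]$ and arbitrary private costs. Sample-and-price algorithms for this problem read the bids of a constant fraction of the left vertices only to reject them. We determine how far this can be reduced. A left vertex reveals its bid only if it is willing to work at a quoted price, and each right vertex may receive at most $K$ such responses. For every fixed $K$, the optimal competitive ratio is $(\log\beta)^{1/(2K-1)}$, up to powers of $\log\log\beta$. The number of responses per right vertex needed for a constant ratio is $\Theta(\sqrt{\log\log\beta})$. The lower bounds hold for randomized algorithms that need not be truthful. The upper bounds are attained on all bipartite graphs by truthful algorithms that never exceed the budget.

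## I. Introduction

In this paper, we ask how many bids an online algorithm for budgeted bipartite matching has to see. Left vertices arrive one at a time with public edge utilities and a private cost. Each must be matched and paid, or rejected, on arrival, and the payments must fit a budget. In the usual applications, the left vertices are crowd workers or wireless relays, and the right vertices are tasks or users seeking help.

For random arrivals and large markets, Vaze and Coupechoux [2] gave a truthful algorithm with ratio $24\beta$, where $\beta$ is the ratio of the largest to the smallest utility. Vaze [1] reported the ratio $24$, under an additional assumption relating bids to utilities. The point of that improvement is the removal of $\beta$.

In both algorithms, a right vertex ends up using just two left vertices: a sampled one that sets its price, and the one it is matched to. To find the first, however, the algorithm collects the bids of half the market and turns all those bidders away. It is natural to ask whether a right vertex could deal with only two, or a few, willing candidates and still obtain a ratio free of $\beta$. We show that it cannot, and we find the trade-off. The algorithm may quote a price to every arrival. Refusals are free, but each right vertex can handle only $K$ positive responses. The case $K=1$ contains all posted-price algorithms, and unbounded $K$ is the bidding model of [1], [2].

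The closest prior work is as follows. Without a budget and with full information, the sample-and-price method for matching is due to Korula and Pál [3], and the optimal ratio is $e$ [4], [5]. For budget feasible procurement [6], Badanidiyuru, Kleinberg and Singer [7] asked whether posted prices are weaker than bidding. For submodular objectives they are not, up to constants [8], [9]. These results cover matching when the assignment of the hired vertices can be postponed, but not the irrevocable assignment of [1].

A loss that is nearly logarithmic in the range of values is familiar from selling one item by posted prices [10], which resembles our case $K=1$. Secretary problems with overbooking [11] allow several acceptances, but reveal every value. In secretary problems with uncertain acceptance [12], [13], candidates refuse independently at random. We know of no earlier bound for $K\ge2$ responses under arbitrary costs.

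Our contributions, for large markets with utilities in a known range $[1,\beta]$:

- For fixed $K$, every algorithm has ratio at least $(\log\beta)^{1/(2K-1)-o(1)}$. For all $K\le\frac1{30}\sqrt{\log\log\beta}$ and large $\beta$, its ratio is at least $(\log\beta)^{1/(100K)}$. In particular, posted prices and bidding are separated for this problem.
- Truthful algorithms attain the exponent $1/(2K-1)$ for fixed $K$, the ratio $(\log\beta)^{O(1/K)}$ throughout the above range, and a constant ratio with $K=O(\sqrt{\log\log\beta})$. They need no estimate of the optimum and no relation between costs and utilities.

## II. Budgeted Bipartite Matching with Limited Responses

Let $G=(L\cup R,E)$ be a simple bipartite graph with utilities $v(e)\in[1,\beta]$ and costs $c(\ell)\ge0$. The algorithm knows $R$, $n=|L|$, $\beta\ge16$ and the budget $C$. The left vertices arrive in uniformly random order and reveal their edges and utilities. Let $\mathsf{OPT}$ be the largest utility of a matching of total cost at most $C$. An algorithm is $\alpha$-competitive if its expected utility is at least $\mathsf{OPT}/\alpha$. We write $\log$ for $\log_2$.

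When $\ell$ arrives, the algorithm may make one *offer*, consisting of an edge $(\ell,r)$ and a price $p\ge0$.

- If there is no offer, or if $c(\ell)>p$, then $\ell$ leaves.
- If $c(\ell)\le p$, then $\ell$ *responds* to $r$ and reveals its bid. The algorithm either turns $\ell$ away or matches it irrevocably, with a payment in $[c(\ell),p]$.

A *$K$-response algorithm* never pays more than $C$ in total, and never lets a right vertex receive more than $K$ responses. It is *truthful* if, for every arrival order and every outcome of its coins, no left vertex gains by acting as if its cost were different.

**Assumption 1 (large market).** $\mathsf{OPT}\ge\beta/\theta$, for a parameter $\theta\in(0,1]$.

The lower bound comes from a game played at a single right vertex. Its parameters are positive integers $a,N,b_1,\dots,b_N$ and a large integer $Q$. Put $m_i=2^{ai}$, $b_0=1$, $\Delta=b_1+\dots+b_N$ and $S=5\Delta2^\Delta$.

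**The probing game.** The *levels* $0,\dots,2^\Delta-1$ are the leaves of a complete binary tree, in increasing order. An internal node $I$ has a lower child $I^-$ and an upper child $I^+$, and $|I|$ is its number of leaves. Starting from the root, the first $b_N$ depths form tier $N$, the next $b_{N-1}$ form tier $N-1$, and so on. There are $Q$ items at each level. Some of them are made *cheap*, as follows.

1. Draw a level $x$ uniformly. A uniformly chosen item of level $x$ is the *prize*. It is the only cheap item of tier $0$.
2. For every internal node $I$ with $x\in I^+$, make each item of $I^-$ cheap independently with probability $m_i/(Q|I^-|)$, where $i$ is the tier of $I$. These are cheap items of tier $i$.

The items pass in a fixed, known order. The order is *balanced*: it can be cut into $S$ consecutive slots, each containing at most $2Q/S$ items of every level. A strategy may probe a passing item to learn whether it is cheap. Probing a cheap item is a *hit*. The strategy stops after a prescribed number of hits, and wins if it has hit the prize.

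Given the part of the path to $x$ in the tiers above $i$, what remains is the same game with $i$ tiers on a subtree. We first show that the outermost tier shields the inner ones from any probing pattern. The proofs of the lemmas are in the appendices.

Consider the game with $i\ge1$ tiers, and write $b=b_i$ and $m=m_i$. Let $\mu$ be the uniform probability measure on its items. Fix any subsequence of the order. For an item $u$ of this subsequence, define

$$\sigma(u)=m\sum_{I:\ \mathrm{depth}(I)<b,\ u\in I^+}\bigl(\text{fraction of the items of } I^- \text{ that precede } u \text{ in the subsequence}\bigr).$$

Let $Z_i$ be the supremum of $\sum_u\mu(u)e^{-\sigma(u)}$ over balanced orders and their subsequences.

**Lemma 1.** $\displaystyle Z_i\le\min\Bigl\{\frac{8b}{m}+4\cdot2^{-b},\ \frac{50}{mb}+2\cdot2^{-b/5}\Bigr\}$.

Thus a hit normally advances the search by one tier, and every tier that is skipped costs a factor of about $2^{-a}$.

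**Lemma 2.** Let $N=2K-1$ and $A\ge1$. Suppose that $b_jm_iZ_i\le A$ for all $0\le j<i\le N$. Then every strategy with $K$ hits wins with probability at most $(4A\,2^{-a})^K$.

We can now state the first main result.

**Theorem 1.** Let $\beta$ be sufficiently large and let $\theta\in(0,1]$. Suppose that a randomized $K$-response algorithm, truthful or not, is $\alpha$-competitive on all instances satisfying Assumption 1. Then

(a) $\displaystyle \alpha\ge\frac{(\log\beta)^{1/(2K-1)}}{8\cdot96^K(\log\log\beta)^{2K+1}}$;

(b) $\alpha\ge(\log\beta)^{1/(100K)}$ if $K\le\frac1{30}\sqrt{\log\log\beta}$.

*Proof.* Let $h$ be the largest integer with $h2^h\le\log\beta$, and let $W=2^h$. Then $W^W\le\beta$, $h\le\log\log\beta$ and $W\ge\log\beta/(2\log\log\beta)$. Suppose that some game of depth $\Delta\le h$ cannot be won with probability above $p$ using $K$ hits, where $p\ge1/W$. We claim that

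$$\alpha\ge\frac1{4p}.\tag{1}$$

Take $J=\lceil W\beta/\theta\rceil$ disjoint stars. Each has one right vertex, and its left vertices are the items of the game. An item of level $y$ has utility $W^y$. Independently in each star, draw $x$ with probability proportional to $W^{-x}$, and then draw the cheap items given $x$ as in the game. Cheap vertices cost $0$, and all others cost $\theta C$.

The prizes form a matching of cost $0$, so $\mathsf{OPT}\ge\sum_rW^{x_r}\ge J$, and Assumption 1 holds. The algorithm can pay at most $1/\theta$ vertices that are not cheap. Together they give at most $\beta/\theta\le\mathsf{OPT}/W$.

Choose $Q$ so large that the random order of a star is balanced with probability at least $1-1/W$. This is possible by the law of large numbers, since $S$ does not depend on $Q$. Now fix a star, the arrival order, the coins of the algorithm and the costs in the other stars. A cheap vertex responds to every offer, so the offers in this star form a strategy with at most $K$ hits.

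The utility obtained from cheap vertices of the star is at most $W^x\mathbf 1\{\text{win}\}+W^{x-1}$. Weighting the law of $x$ by $W^x$ makes it uniform, as in the game. The expectation of this utility is therefore at most $(p+2/W)\,\mathbb E[W^x]$. In total, the expected utility is at most $(p+3/W)\,\mathbb E[\mathsf{OPT}]\le4p\,\mathbb E[\mathsf{OPT}]$, which proves (1).

For (a), let $a=\lfloor h/(K(2K-1))\rfloor$. If $a=0$, the claimed bound is below $1$. Otherwise take $N=2K-1$ and $b_i=ai$, so that $\Delta=aK(2K-1)\le h$. The first bound of Lemma 1 gives $Z_i\le12h/m_i$. Lemma 2 applies with $A=12h^2$, so we may take

$$p=(96h^2)^K\,W^{-1/(2K-1)}.$$

Now (1) gives (a).

For (b), note that $h\ge0.9\log\log\beta$ for large $\beta$. Hence $a=\lfloor h/(40K^2)\rfloor\ge20$. Take $N=2K-1$ and $b_i=b=10aN$ for all $i\ge1$, so that $\Delta\le h$. Since $2^{b/5}=4^{aN}\ge m_Nb$, the second bound of Lemma 1 gives $Z_i\le52/(m_ib)$. Lemma 2 applies with $A=52$, so we may take $p=2^{9K-h/(40K)}$. Finally, $9K\le(\log\log\beta)/(100K)$, and (1) gives

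$$\log\alpha\ge\frac{0.0125\log\log\beta}{K}-2\ge\frac{\log\log\beta}{100K}.\qquad\blacksquare$$

**Remark 1.** The proof still works if the graph and the arrival order are announced in advance, and if each right vertex chooses among its responders at the end. Every cost is at most $\theta C$, so the market is also large in the small-bid sense. The costs do depend on the utilities. The theorem makes no claim about costs drawn independently of the utilities, which is one way to read Assumption 2 of [1].

*Discussion:* The exponent has a simple source. Tier $i$ multiplies the number of levels by $2^{ai}$, so $2K-1$ tiers use $2^{aK(2K-1)}$ levels. A strategy with $K$ hits must skip $K$ tiers, which costs a factor of about $2^{-aK}$. The next section shows that general graphs and the budget do not increase the exponent.

## III. Truthful Matching with Limited Responses

Round the utilities down to powers of two, which loses a factor of at most $2$. Call the possible values $v_1<\dots<v_\Lambda$ the *levels*, where $\Lambda=\lfloor\log\beta\rfloor+1$. Let $j(e)$ be the level of $e$.

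By sorting $n$ uniform numbers, the algorithm can give the vertices independent uniform arrival times in $[0,1]$. Given the set of vertices in a time window, their times are independent and uniform in that window. A routine can therefore be run on any window as on a new instance. We describe each routine on $[0,1]$.

We first ignore the budget and fix a rate $\gamma$, as in [1], [7]. An edge $e=(\ell,r)$ is *live* if $c(\ell)\le\gamma v(e)$. If $e$ is live, so is every edge of $\ell$ of the same or a higher level. Let $\nu$ be the largest utility of a live matching in the whole graph. We use two operations.

- To *hire* along $e$, offer $e$ at price $\gamma v(e)$. If $\ell$ responds, match it along $e$ at that price.
- To *probe* a set of edges of $\ell$, offer a highest one, $e$, at price $\gamma v(e)$, and turn $\ell$ away. The refusal or the bid shows which of the edges are live.

A live probed edge is a *hit* at its right endpoint. Probing causes no more responses than hits at any right vertex.

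We begin with one right vertex. Its edges have *grades* in $\{1,\dots,\Lambda\}$, which are their levels unless stated otherwise. A *rule* probes edges during $[0,\frac12]$ and then fixes a threshold function $y(t)$. An edge arriving at time $t>\frac12$ *passes* if its grade is at least $y(t)$.

Let $e^\star$ be any live edge of the highest live grade, and call the live edges of lower grade *rivals*. A rule is *$p$-good* if, on every input and for every such $e^\star$, with probability at least $p$ the edge $e^\star$ passes and no rival passes before it. It is *$p$-isolating* if $y$ is constant and, with probability at least $p$, the edge $e^\star$ passes and no rival passes at all.

**Lemma 3.** The following rules exist.

(i) For $K\ge1$, a $p$-good rule with at most $K-1$ hits and $1/p=O_K(\Lambda^{1/(2K-1)}\log^K\Lambda)$.

(ii) For $K\ge2$, a $p$-good rule with at most $K-1$ hits and $1/p=O(B\log B)$, where $B=O(K\Lambda^{1/(K-1)}\log\Lambda)$.

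(iii) A $\frac1{32}$-isolating rule with $O(\sqrt{\log\Lambda})$ hits.

**Algorithm 1: HIRE.**

1. In the first half, run a $p$-good rule at every right vertex. For each arrival, probe together all the edges requested by these rules.
2. In the second half, try to hire each arrival along its highest passing edge to an unmatched right vertex.

Call a live matching *dominant* if each of its edges has the highest live level at its right endpoint.

**Lemma 4.** If $M$ is dominant, HIRE obtains expected utility at least $p\,v(M)/2$.

A general graph need not have a valuable dominant matching, because a few left vertices can be the best neighbours of all the right vertices. The next routine removes this obstacle. It uses no responses at the right vertices that it leaves unmatched.

**Algorithm 2: SPARSIFY$(d)$.**

1. Initially, every right vertex is *$j$-open* for every level $j$. A left vertex is *$j$-heavy* if it has at least $d$ edges of level $j$ to unmatched $j$-open vertices.
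2. In the first half, if the arrival is $j$-heavy for some $j$, take the largest such $j$ and fix $d$ such edges. Try to hire along a uniformly random one of them. If this succeeds, all $d$ right endpoints become *$j$-closed*.
3. Freeze the state at time $\frac12$. Output the graph $H$ of the edges $e=(\ell,r)$ such that $\ell$ arrives in the second half, $r$ is unmatched, and either $r$ is $j(e)$-closed or $\ell$ is not $j(e)$-heavy.

A live matching has *width* $\lambda$ if, at each of its right vertices, the live edges of the current graph have at most $\lambda$ different levels.

**Lemma 5.** Let $M$ have width $\lambda$, let $d=2\lambda$, and let $g\ge1$ be an integer. Let $M_0$ be the matching hired by SPARSIFY$(d)$. Let $M'$ consist of the edges $e\in M\cap H$ whose right endpoint has no live edge of $H$ of level at least $j(e)+g$. Then

$$\mathbb E[v(M_0)+v(M')]\ge v(M)/4-4d\,2^{-g}\nu.$$

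When the width is small, we can afford one hit per level. A greedy matching with free disposal [15] then reduces the graph to disjoint stars.

**Algorithm 3: REPLAY$(\lambda)$.**

1. Every right vertex has a record $y_r$, initially $0$, and retires after $\lambda$ hits. The *choice* of $\ell$ at a given time is its highest edge $(\ell,r)$ with utility above $y_r$ and with $r$ not retired, if there is one. Ties are broken in a fixed way.
2. In the first half, probe the choice of each arrival. If it is live, raise the record to its utility.
3. In the second half, draw a new uniform time in $[0,\frac12]$ for each arrival. Keep only the edge that would have been its choice at that time.

**Lemma 6.** If $M$ has width $\lambda$, the graph kept by REPLAY$(\lambda)$ has a dominant matching of expected utility at least $v(M)/12$.

It remains to find the rate and to enforce the budget.

**Lemma 7.** Suppose that, for every $\gamma$, some algorithm obtains expected utility at least $\nu/\rho$ on every graph. Suppose also that it only probes and hires, does not use $n$, and causes at most $K$ responses per right vertex. Then there is a truthful $K$-response algorithm that is $O(\rho\log2\rho)$-competitive whenever $\mathsf{OPT}\ge16\beta$.

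These lemmas give the second main result.

**Theorem 2.** There is an absolute constant $c_0$ with the following property. Under Assumption 1 with $\theta=1/16$, there are truthful $K$-response algorithms with competitive ratio

(a) $O_K\bigl((\log\beta)^{1/(2K-1)}(\log\log\beta)^{K+2}\bigr)$ for every fixed $K$;

(b) $(\log\beta)^{O(1/K)}$ for $K\le c_0\sqrt{\log\log\beta}$;

(c) $O(1)$ for $K\ge c_0\sqrt{\log\log\beta}$.

*Proof.* By Lemma 7, it suffices to treat a fixed rate. An optimal live matching $M$ has utility $\nu$ and width $\Lambda$.

For (a) and (b), run SPARSIFY with $d=2\Lambda$, and put $g=\lceil\log32d\rceil$. Lemma 5 gives $\mathbb E[v(M_0)+v(M')]\ge\nu/8$. Keep only the edges of $H$ whose level lies in a uniformly random residue class modulo $g$. Each edge of $M'$ survives with probability $1/g$, and the survivors form a dominant matching.

Run HIRE on this graph in the remaining time. By Lemma 4, the total expected utility is at least $p\nu/(16g)$. A right vertex matched by SPARSIFY receives one response. Any other right vertex receives at most $K-1$ hits and one hire. Lemma 3(i) now gives (a), and also (b) for $K=1$. Lemma 3(ii) gives the rest of (b), since $K\log\Lambda\le\Lambda^{O(1/K)}$ in that range.

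For (c), we use a narrowing step. Suppose that the current graph has a matching $M$ of width $\lambda$, and that

$$\mathbb E[\text{utility hired so far}+v(M)]\ge\varepsilon\nu.\tag{2}$$

Run SPARSIFY with $d=2\lambda$, and put $g=\lceil\log(32d/\varepsilon)\rceil$. By Lemma 5, (2) then holds for $M'$ with $\varepsilon/8$.

Cut the levels into bands of $g$ consecutive levels, with a uniformly random shift modulo $2g$, and keep every second band. Let the grade of an edge be the index of its band. Each edge of $M'$ is kept with probability $\frac12$, and it then has the highest live grade at its right endpoint.

Run the isolating rule at every right vertex in the remaining time, and let the passing edges be the new graph. The edges of $M'$ for which the rule succeeds form a matching of width $g$ in this graph. It satisfies (2) with $\varepsilon/512$. The new graph and matching depend on the set of remaining vertices but not on their arrival times, so the step can be repeated.

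Starting from $\lambda=\Lambda$ and $\varepsilon=1$, two steps give $\lambda=O(\log\log\Lambda)$ and $\varepsilon=2^{-18}$. Now run REPLAY$(\lambda)$, and then run HIRE with the isolating rule on the graph that it keeps. By Lemmas 4 and 6, the expected utility is $\Omega(\nu)$. Each right vertex takes part in at most three isolating rules, $\lambda$ further hits and one hire. This amounts to $O(\sqrt{\log\Lambda})$ responses. $\blacksquare$

**Remark 2.** We have not used the guarantee stated in [1]. As printed, its algorithm ON-TRUTH sets $\mathrm{cost}(r)=0$ for each right vertex left unmatched by the sample. It therefore matches nothing when $G$ is a perfect matching with positive bids. Theorem 2(c) proves that a ratio free of $\beta$ is attainable in that model when the range of utilities is known, although with a much larger constant.

*Discussion:* With two responses per right vertex, the optimal ratio is $(\log\beta)^{1/3+o(1)}$, and with three it is $(\log\beta)^{1/5+o(1)}$. No fixed number removes $\beta$. The number that does remove it grows very slowly with $\beta$ and does not depend on the size of the market.

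## IV. Conclusions

We have determined how far the sampling phase of budgeted truthful matching can be reduced in large random-order markets with arbitrary costs. A constant ratio requires, and is achieved with, $\Theta(\sqrt{\log\log\beta})$ responses per right vertex. For each fixed number $K$ of responses, the optimal exponent of $\log\beta$ is $1/(2K-1)$. The powers of $\log\log\beta$ and the constants have not been optimized.

## Appendix A: Proof of Lemma 1

Fix $z\ge0$. Let $P$ be the set of items of the subsequence with $\sigma(u)\le z$, and let $w=w(z)=\mu(P)$. Then

$$\sum_u\mu(u)e^{-\sigma(u)}=\int_0^\infty e^{-z}w(z)\,dz.\tag{3}$$

Let $P_s$ be the part of $P$ in slot $s$, and let $w_s=\mu(P_s)$. For a node $I$ of depth $d(I)<b$, put

$$o_{I,s}=\min\{\mu(P_s\cap I^-),\,\mu(P_s\cap I^+)\},\qquad o_I=\sum_so_{I,s},\qquad U=\sum_Io_I.$$

We have $\mu(I^-)=2^{-d(I)-1}$, and balance gives $o_{I,s}\le2^{-d(I)}/S$. Counting only predecessors that lie in $P$ and in an earlier slot,

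$$zw\ge\sum_{u\in P}\mu(u)\sigma(u)\ge m\sum_I2^{d(I)+1}\sum_{s<s'}o_{I,s}o_{I,s'}\ge m\sum_I\Bigl(2^{d(I)}o_I^2-\frac{o_I}S\Bigr).$$

Since $\sum_I2^{-d(I)}=b$, the Cauchy–Schwarz inequality gives

$$zw\ge mU\Bigl(\frac Ub-\frac1S\Bigr).\tag{4}$$

We bound $U$ from below in two ways. Call the nodes of depth $b$ *cells*. The mass of $P_s$ in any cell is at most $2^{1-b}/S$. Recall also that $S\ge5b2^b$.

*First bound.* Walk from the root to a cell, always entering a child with the larger mass of $P_s$. The mass left behind at $I$ is $o_{I,s}$. Hence $\sum_Io_{I,s}\ge w_s-2^{1-b}/S$, and so $U\ge w-2^{1-b}$. If $w\ge4\cdot2^{-b}$, then $U\ge w/2$ and $1/S\le w/(4b)$, so (4) gives $w\le8bz/m$. In all cases,

$$w(z)\le8bz/m+4\cdot2^{-b}.$$

*Second bound.* If $w_s>0$, the cell of a uniformly random item of $P_s$ has entropy at least $\log(Sw_s2^{b-1})$. A binary choice with probabilities $t$ and $1-t$ has entropy at most $t\log3+(1-t)\log\frac32=\log\frac32+t$. The chain rule along the tree therefore gives

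$$w_s\log(Sw_s2^{b-1})\le bw_s\log\tfrac32+\sum_Io_{I,s}.$$

By convexity, $\sum_sw_s\log(Sw_s)\ge w\log w$. Since $\log\frac43>\frac25$, summing over the slots gives $U\ge w(\log(w/2)+2b/5)$. If $w\ge2\cdot2^{-b/5}$, then $U\ge wb/5$ and $1/S\le w/10$, so (4) gives $w\le50z/(mb)$. In all cases,

$$w(z)\le50z/(mb)+2\cdot2^{-b/5}.$$

Substituting each bound into (3) proves the lemma. $\blacksquare$

## Appendix B: Proof of Lemma 2

Let $p(i,k)$ be the largest winning probability with $i$ tiers and $k$ hits, over all balanced orders. Then $p(i,0)=0$. For $k\ge1$, fix a deterministic strategy. As long as it finds nothing cheap, it probes a fixed subsequence. For $0\le j\le i$, let $E_j$ be the event that this subsequence contains a cheap item of tier at least $j$, and that the first such item has tier exactly $j$.

Let $j<i$. An item $u$ is cheap of tier $j$ with probability at most $b_jm_j\mu(u)$. This is clear for $j=0$. For $j\ge1$, each of its $b_j$ ancestors in tier $j$ contributes either $m_j\mu(u)$ or $0$.

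If $u$ is cheap of tier $j$, then $x$ and $u$ lie in the same node of depth $b_i$. Given such an $x$, the cheap items of tier $i$ are drawn independently of $u$ and of each other. The expected number of them preceding $u$ in the subsequence is $\sigma(u)$, so none does with probability at most $e^{-\sigma(u)}$. Hence

$$\Pr(E_j)\le b_jm_jZ_i\le A\,2^{-a(i-j)}.$$

The final bound is trivially true for $j=i$ as well.

Now let $j\ge1$. Condition on the path to $x$ through the tiers $i,\dots,j$ and on the cheap items of these tiers. This determines $E_j$, and leaves a new game with $j-1$ tiers on a subtree. On $E_j$, let $u$ be the item that witnesses the event.

Define a strategy for the inner game by simulating the original one. Answer "not cheap" to all probes before $u$, without making them, and answer correctly from $u$ onwards. This strategy has at most $k-1$ hits in the inner game. It wins whenever the original strategy wins with its first hit in tier $j$. Therefore

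$$p(i,k)\le A\,2^{-ai}+\sum_{j=1}^iA\,2^{-a(i-j)}\,p(j-1,k-1).$$

Since $1+\sum_{j=1}^i2^{j-1}=2^i$, induction on $k$ gives $p(i,k)\le2^iA^k2^{-a(i+1-k)}$. Take $i=2K-1$ and $k=K$. $\blacksquare$

## Appendix C: Proof of Lemma 3

Let $j^\star$ be the grade of $e^\star$. Each rule keeps the grade $x$ of its latest hit, with $x=0$ initially. A *scan* lowers a threshold during a time interval. It probes every arriving edge whose grade is at least the threshold, until its first hit.

**Part (i).** Let $\tau=1/(2K)$. Choose $k$ uniformly in $\{1,\dots,K\}$, and choose $k$ *ranges* independently and uniformly among the powers of two in $[1,2\Lambda)$. A scan with range $\hat D$ lasts for time $\tau$, and lowers its threshold linearly from $x+\hat D$ to $x-\hat D$.

Perform $k-1$ consecutive scans in the first half, and then toss a coin. On heads, let $y$ be the highest grade hit, or $\infty$ if there was no hit. On tails, let $y(t)$ be the threshold of the $k$-th scan during $(\frac12,\frac12+\tau]$, and $\infty$ afterwards.

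For a rival $f$, let $\delta_f\ge1$ be $j^\star$ minus its grade. Put $F(w)=\sum_f(w-\delta_f)^+$. Define $D_0=\Lambda$, and define $D_i$ and $\kappa_i$ by

$$D_i+F(D_i)=D_{i-1},\qquad \kappa_i=\frac{D_{i-1}}{D_i}=1+\frac{F(D_i)}{D_i}.$$

Since $F(1)=0$, every $D_i$ is at least $1$. Since $F(w)/w$ is nondecreasing, $\kappa_1\ge\kappa_2\ge\dots\ge1$. Also, $\kappa_1\cdots\kappa_{2K-1}\le\Lambda$.

The weights $\omega_i=1-i/(2K-1)$, for $1\le i\le2K-2$, lie in $[0,1]$ and sum to $K-1$. They satisfy

$$\sum_i\omega_i\log\frac{\kappa_i}{\kappa_{i+1}}=\log\kappa_1-\frac1{2K-1}\sum_{i=1}^{2K-1}\log\kappa_i.$$

So the $K-1$ largest of these ratios $\kappa_i/\kappa_{i+1}$ have product at least $\kappa_1\Lambda^{-1/(2K-1)}$. Discard those with $\kappa_i<2K$, whose product is at most $2K$. This leaves indices $i_1<\dots<i_{k-1}$, for some $k\le K$, such that $\kappa_{i_t}\ge2K$ and

$$\frac1{\kappa_1}\prod_{t<k}\frac{\kappa_{i_t}}{\kappa_{i_t+1}}\ge\frac{\Lambda^{-1/(2K-1)}}{2K}.\tag{5}$$

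Put $i_0=0$. With probability at least $K^{-1}(2+\log\Lambda)^{-K}$, the rule chooses this $k$ and gives each scan $t$ a range in $[D_{i_{t-1}},2D_{i_{t-1}})$. Assume that it does. For now, delete all live edges of grade $j^\star$ other than $e^\star$.

Fix distinct rivals $f_1,\dots,f_{k-1}$ with $\delta_{f_t}\le D_{i_t}$, and let $f_k=e^\star$. Consider the thresholds that result if these rivals are the successive hits. In scan $t$, write $i=i_{t-1}$. Since $0\le j^\star-x\le D_i$, the threshold crosses the whole of $[j^\star-D_{i+1},j^\star]$. It takes time $\eta\in[\tau/(4D_i),\tau/(2D_i)]$ to fall by one unit.

The *window* of a live edge in this scan is the set of times at which the threshold is at least $j^\star-D_{i+1}$ and at most the grade of the edge. The windows of the rivals have total length $\eta F(D_{i+1})\le\tau/2$. Over all scans, their total length is at most $\frac14$.

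Consider the event that each $f_t$ arrives in its window of scan $t$, and that no other rival arrives in any of its own windows. On this event, $f_1,\dots,f_{k-1}$ are indeed the hits, and on tails $e^\star$ passes before any rival. The events for different tuples are therefore disjoint. Each has probability at least $\frac34$ times the product of the $k$ window lengths.

We sum over the tuples. Let $t<k$, $i=i_{t-1}$ and $j=i_t$. Since $D_j\le D_{i+1}$, a rival with $\delta_f\le D_j$ has a window of length at least $\eta(D_{i+1}/D_j)(D_j-\delta_f)$. Excluding the rivals already used reduces $F(D_j)=(\kappa_j-1)D_j$ by at most $(K-1)D_j$, which leaves at least $\kappa_jD_j/2$. The possible choices of $f_t$ thus have total window length at least

$$\eta D_{i+1}\kappa_j/2\ge\tau\kappa_j/(8\kappa_{i+1}).$$

The window of $e^\star$ in scan $k$ has length at least $\tau/(4\kappa_{i_{k-1}+1})$. By (5), the union of the events has probability at least $\frac34(\tau/8)^K\Lambda^{-1/(2K-1)}/(2K)$.

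Now restore the deleted edges, and suppose that one of these events occurs. If no restored edge is hit in the first half, the run is unchanged and tails succeeds. Otherwise heads gives $y=j^\star$ and succeeds. The coin costs a factor of $2$.

**Parts (ii) and (iii).** For an integer $T\ge1$, put

$$s=\Lambda^{1/T},\qquad B=\lceil16Ts\ln2\Lambda\rceil,\qquad N=\lceil B\ln4B\rceil.$$

Perform $T$ scans of equal length in $[0,\frac14]$. At relative time $u\in[0,1]$ of a scan, the threshold is $x+\Lambda(2\Lambda)^{-u}$. Thus $x$ can only increase.

Let $e'$ be a highest live edge other than $e^\star$. If there is none, ignore all conditions on $e'$ below. Let $X$ consist of the $N$ highest live edges other than $e^\star$ and $e'$, or of all of them if there are fewer. Let $\mathcal G$ be the event that $|X|<N$ or that each of the $B$ equal subintervals of $[0,1]$ contains an arrival from $X$. Then $\Pr(\mathcal G)\ge1-Be^{-N/B}\ge\frac34$.

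We claim that, on $\mathcal G$, every live edge with grade above $x$ at time $\frac14$ lies in $X\cup\{e^\star,e'\}$. This is trivial if $|X|<N$. Otherwise let $j_0$ be the lowest grade in $X$, and consider a scan that starts with gap $D=j_0-x\ge1$. Its threshold takes time at least $1/(8Ts\ln2\Lambda)\ge2/B$ to fall from $j_0$ to $j_0-D/(2s)$. An edge of $X$ arrives during this time, so the scan has its hit by then, and the new gap is at most $D/(2s)$. After $T$ scans, the gap is an integer below $1$. This proves the claim.

Both rules end by tossing a coin to set $y=x$ or $y=x+1$.

For (ii), take $T=K-1$ and make no further probes. Let $Y$ be the interval of length $1/(4(N+1))$ that starts at time $\frac12$. With probability at least $\frac12$, the event $\mathcal G$ holds and no edge of $X\cup\{e'\}$ arrives in $Y$. Independently, $e^\star$ arrives in $Y$ with probability $1/(4(N+1))$. Then $y=x$ succeeds if $x=j^\star$, and $y=x+1$ succeeds otherwise. So $p\ge1/(16(N+1))$.

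For (iii), take $T=\lceil\sqrt{\log\Lambda}\rceil$. During $(\frac14,\frac12]$, probe every edge of grade above the current $x$, stopping after $\lceil4(1+\ln N)\rceil+1$ hits. The total number of hits is $O(\sqrt{\log\Lambda})$.

Among the edges of $X$ arriving in this interval, the expected number of strict records is at most $1+\ln N$. So, with probability at least $\frac12$, the event $\mathcal G$ holds and there are at most $4(1+\ln N)$ such records. Independently, with probability $\frac18$, the edge $e'$ arrives in $(\frac14,\frac12]$ and $e^\star$ arrives after time $\frac12$. In this case the rule does not stop before $e'$ arrives, and $x$ ends at the grade of $e'$. Then $y=x$ isolates $e^\star$ if $x=j^\star$, and $y=x+1$ does so otherwise. The success probability is at least $\frac1{32}$. $\blacksquare$

## Appendix D: Proof of Lemma 4

Each rule sees exactly what it would see if it were run alone. Let $e=(\ell,r)\in M$. With probability at least $p$, the edge $e$ passes and no rival at $r$ passes earlier. In that case, either $r$ is already matched at level $j(e)$ when $\ell$ arrives, or $\ell$ is hired at level at least $j(e)$. Charge $e$ to the corresponding hired edge. Each hired edge is charged at most once through each endpoint. $\blacksquare$

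## Appendix E: Proof of Lemma 5

Fix $e=(\ell,r)\in M$, and consider the run without $\ell$. The vertex $r$ is closed at most $\lambda$ times, and each time it is matched with probability $1/d$. So it is matched with probability at most $\frac12$. Let $\pi$ be the probability that $\ell$ is $j(e)$-heavy in the final state of this run.

Heaviness can only be lost over time. So if $\ell$ is $j(e)$-heavy in that final state and arrives in the first half, it is hired with utility at least $v(e)$. This has probability $\pi/2$. If $\ell$ arrives in the second half, then $e\in H$ unless $\ell$ is $j(e)$-heavy or $r$ is matched. Thus $\Pr(e\in H)\ge(\frac12-\pi)/2$. Summing over $M$ gives

$$\mathbb E[v(M_0)+v(M\cap H)]\ge v(M)/4.\tag{6}$$

Let $T_j$ be the set of right vertices with a live edge of level $j$ in $H$. The number of $j$-closed vertices is $d$ times the number of edges of level $j$ in $M_0$. Among the live edges of $H$ of level $j$ with a $j$-open endpoint, every left vertex has degree below $d$. If $M_j$ is a maximal matching of these edges, they therefore touch at most $d|M_j|$ right vertices.

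As in [14], merge $M_1,\dots,M_\Lambda$ greedily from the highest level down. A chosen edge excludes at most two edges of each lower level, so $\sum_{j\ge1}v(M_j)\le3\nu$. Hence

$$\sum_jv_j|T_j|\le d\,(v(M_0)+3\nu)\le4d\nu.$$

Each edge $e\in(M\cap H)\setminus M'$ has its right endpoint in some $T_j$ with $v_j\ge2^gv(e)$. These edges thus have total utility at most $4d\,2^{-g}\nu$. Subtract this from (6). $\blacksquare$

## Appendix F: Proof of Lemma 6

Let $Y$ be the sum of the final records. Each hit at least doubles a record, so all hits together have utility at most $2Y$.

Let $e=(\ell,r)\in M$, with $\ell$ in the first half, and suppose that the final record of $r$ is below $v(e)$. Then $r$ never retires, since $\lambda$ hits would include all its live levels. So the choice of $\ell$ is a hit of utility at least $v(e)$. The edges of $M$ in the first half therefore have total utility at most $Y+2Y$, and $\mathbb E[Y]\ge v(M)/6$.

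The rest is a decoupling argument of the kind used for tangent sequences [16]. Give each left vertex a *stamp*: its arrival time if it is in the first half, and its newly drawn time otherwise. Given the stamps, the halves are decided by independent fair coins. Reveal these coins in stamp order. The choice of a vertex at its stamp depends only on earlier coins.

Fix $r$ and $j$. Consider the first vertex whose choice is a live edge at $r$ of level at least $j$. Such a vertex exists whenever the final record of $r$ is at least $v_j$. Given that it exists, its coin is still fair, so its edge is kept with probability $\frac12$.

It follows that the best kept live edge at $r$ has expected utility at least $\mathbb E[y_r]/2$. Left degrees in the kept graph are at most one, so these best edges form a dominant matching. $\blacksquare$

## Appendix G: Proof of Lemma 7

A search for the price scale in several stages also appears in [8]. Here each trial gets its own right vertices, so that the limit on responses is preserved.

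In this proof, $\mathsf{OPT}$ refers to the rounded utilities, so $\mathsf{OPT}\ge8\beta$. A *target* $V$ stands for the rate $\gamma=C/V$. We use two facts.

First, let $M^\star$ consist of the edges of an optimal matching with $c(\ell)\le2Cv(e)/\mathsf{OPT}$. The other edges have total utility at most $\mathsf{OPT}/2$, so $v(M^\star)\ge\mathsf{OPT}/2$. The matching $M^\star$ is live for every target $V\le\mathsf{OPT}/2$.

Second, suppose that a matching is live for target $V$ and has utility at least $V$. It has a part with utility in $(V-\beta,V]$, and this part costs at most $C$. Hence $V\le2\,\mathsf{OPT}$.

*The algorithm.* Put

$$q^\star=\max\{256,\lceil\rho\rceil\},\qquad q_1=\max\{q^\star,\lceil\log n\rceil\},\qquad q_{t+1}=\max\{q^\star,\lceil10\log q_t\rceil\}.$$

There is one stage for each $q_t$, up to and including the first that equals $q^\star$. The sequence at least halves at every step except possibly the last, so $\sum_t1/q_t\le3/256$.

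A stage with parameter $q$ has $q^3$ trials. Each trial has its own time window of length $q^{-4}$ in $[0,\frac12]$, with the stages in order. Each right vertex independently joins at most one run. It joins a given trial with probability $q^{-4}$, and the final run with probability $\frac12$.

The algorithm keeps an estimate $\hat V$, initially $\beta$. In a stage, each of the targets $2\hat V,4\hat V,\dots,2^q\hat V$ receives $q^2$ trials. A trial runs the given algorithm, but only pretends to hire and pays nothing. It succeeds if its pretended utility reaches its target. After the stage, $\hat V$ becomes the largest successful target, if there is one. By the second fact, $\beta\le\hat V\le2\,\mathsf{OPT}$ at all times.

The final run takes place in $(\frac12,1]$. Its target is $V=2^i\hat V$, with $i$ uniform in $\{-2,\dots,\lceil10\log q^\star\rceil\}$. It halts before any hiring offer that exceeds the unspent budget.

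The budget and the limit on responses are respected. Each left vertex is either rejected whatever it reports, or faces a take-it-or-leave-it price that does not depend on its report. So the algorithm is truthful.

*Accuracy of a stage.* Suppose that $\mathsf{OPT}\le2^q\hat V$ at the start of a stage, as is true for the first stage. We show that $\mathsf{OPT}\le q^{10}\hat V$ at its end, except on an event of probability at most $1/q$. This also gives the hypothesis of the next stage.

We may assume that $\mathsf{OPT}>q^{10}\beta$. The edges of $M^\star$ fall into a given trial independently, each with probability $q^{-8}$. By the Chernoff bound, with probability at least $1-q^3e^{-q^2/16}$, every trial of the stage receives utility at least $\mathsf{OPT}/(4q^8)$ from $M^\star$. Condition on such an assignment of vertices to runs, and on the earlier stages.

If $\mathsf{OPT}>q^{10}\hat V$, some target $V$ lies in $[\mathsf{OPT}/q^{10},2\,\mathsf{OPT}/q^{10})$. Each of its trials has a live optimum $\nu'\ge q^2V/8\ge2\rho V$. The utility of the trial is at most $\nu'$ and has mean at least $\nu'/\rho$. It therefore reaches $V$ with probability at least $1/(2\rho)$. The $q^2$ trials are conditionally independent, so they all fail with probability at most $e^{-q/2}$. Finally, $q^3e^{-q^2/16}+e^{-q/2}\le1/q$.

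*The final run.* Let $\mathcal E$ be the event that $\mathsf{OPT}\le(q^\star)^{10}\hat V$ after the last stage. It has probability at least $1-3/256$. Let $X$ be the utility of the part of $M^\star$ that falls into the final run. Then

$$\mathbb E[X\mathbf 1_{\mathcal E}]\ge\Bigl(\frac14-\frac3{256}\Bigr)v(M^\star)\ge\frac{\mathsf{OPT}}{10}.$$

On $\mathcal E$, the final target lies in $(\mathsf{OPT}/4,\mathsf{OPT}/2]$ with probability $\Omega(1/\log q^\star)$. For this target, a run that halts has already collected more than $V-\beta\ge\mathsf{OPT}/8$.

Without halting, its utility would be at most its live optimum $\nu'\ge X$, with mean at least $\nu'/\rho$. With halting, its expected utility is therefore at least $\min\{\nu',\mathsf{OPT}/8\}/\rho\ge X/(8\rho)$. The overall expected utility is $\Omega(\mathsf{OPT}/(\rho\log q^\star))$, as required. $\blacksquare$

## References

[1] R. Vaze, "Online knapsack problem and budgeted truthful bipartite matching," arXiv:1611.09012, 2016.

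[2] R. Vaze and M. Coupechoux, "Online budgeted truthful matching," arXiv:1606.00581, 2016.

[3] N. Korula and M. Pál, "Algorithms for secretary problems on graphs and hypergraphs," in *Proc. ICALP*, 2009.

[4] T. Kesselheim, K. Radke, A. Tönnis, and B. Vöcking, "An optimal online algorithm for weighted bipartite matching and extensions to combinatorial auctions," in *Proc. ESA*, 2013.

[5] R. Reiffenhäuser, "An optimal truthful mechanism for the online weighted bipartite matching problem," in *Proc. SODA*, 2019.

[6] Y. Singer, "Budget feasible mechanisms," in *Proc. FOCS*, 2010.

[7] A. Badanidiyuru, R. Kleinberg, and Y. Singer, "Learning on a budget: Posted price mechanisms for online procurement," in *Proc. EC*, 2012.

[8] A. Charalampopoulos, D. Fotakis, P. Patsilinakos, and T. Tolias, "A competitive posted-price mechanism for online budget-feasible auctions," in *Proc. EC*, 2025.

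[9] A. Charalampopoulos, D. Fotakis, and T. Tolias, "Repeated descent: A framework for online budget-feasible auctions," arXiv:2606.01142, 2026.

[10] M. Babaioff, L. Blumrosen, S. Dughmi, and Y. Singer, "Posting prices with unknown distributions," in *Proc. ICS*, 2011.

[11] T. Ezra, M. Feldman, and I. Nehama, "Prophets and secretaries with overbooking," in *Proc. EC*, 2018.

[12] M. H. Smith, "A secretary problem with uncertain employment," *J. Appl. Probab.*, vol. 12, 1975.

[13] S. Perez-Salazar, M. Singh, and A. Toriello, "Robust online selection with uncertain offer acceptance," arXiv:2112.00842, 2021.

[14] M. Crouch and D. Stubbs, "Improved streaming algorithms for weighted matching, via unweighted matching," in *Proc. APPROX*, 2014.

[15] J. Feldman, N. Korula, V. Mirrokni, S. Muthukrishnan, and M. Pál, "Online ad assignment with free disposal," in *Proc. WINE*, 2009.

[16] V. H. de la Peña and E. Giné, *Decoupling: From Dependence to Independence*. Springer, 1999.
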